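\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sharp conditions for doubly-robust inference after in-sample trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trimming reduces the variance of a treatment effect estimate by discarding units with extreme propensities or conditional variances. \citet{ku} showed that the doubly-robust estimator stays asymptotically linear after trimming if the trimming function is cross-fitted or lies in a fixed VC class. Neither option covers a single sub-population learned nonparametrically from the whole sample. We give three results for that case. First, we introduce an estimator with the same expansion for trimming rules of unrestricted complexity. It requires $r\delta=o(n^{-1/2})$, where $r$ is the mass of the region in which the rule is undecided and $\delta$ is the error there of a conditional treatment effect estimate. Second, for rules with leave-one-out stability $\beta$, we replace $r$ by $\beta$ and drop the assumption that the rule converges. Third, we prove matching lower bounds over all estimators. For rules of VC dimension $v$, the minimax remainder is of order $\min\{(rv/n)^{1/2},\,r\delta\}$, with no logarithmic gap. We also show that the usual interval can have coverage tending to zero after trimming by a uniformly consistent histogram estimate of the variance.
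\end{abstract}

\section{Introduction}

A few units with extreme propensities or highly variable responses can dominate the variance of an estimated treatment effect. A standard remedy is to estimate each unit's variance contribution by a function $\hat k$ and report the effect on the sub-population $\hat A=\{x:\hat k(x)\le\hat\gamma\}$ \citep{crump}. Theorem 1 of \citet{ku} justifies this practice when the nuisance functions are fitted by machine learning. It shows that the augmented inverse propensity weighted (AIPW) estimator of the effect on $\hat A$ behaves as if $\hat A$ had been fixed in advance.

That theorem asks that $\hat k$ converge, and that it be either cross-fitted or confined to a fixed VC-subgraph class. Cross-fitting produces a different sub-population in each fold, while a fixed VC class is essentially a parametric model. For the sake of interpretation, Khan and Ugander advise fitting one $\hat k$ to all the data, and they do so with random forests. This lies outside their theorem. We determine how far its conditions on the trimming rule can be weakened while keeping the estimand and the first-order expansion.

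\paragraph{Rules of unrestricted complexity} When a unit's response helps decide whether the unit is kept, the retained residuals are no longer centered. We therefore weight each residual by a version of the trimming decision that did not see it, and use a regression to account for the units on which the two decisions differ. The cost is the product $r\delta$ of a trimming error and a regression error. Uniform fourth-root rates make it negligible, whatever algorithm produced $\hat A$ (Theorem~\ref{thm:main}).

\paragraph{Stable rules} If deleting a response changes $\hat k$ only slightly, the cost is smaller and $\hat k$ need not have a limit (Theorem~\ref{thm:stable}). This covers subsampled ensembles of arbitrary bounded learners. With $\delta=n^{-1/4}$, subsamples of size $o(n^{3/4})$ are allowed.

\paragraph{Optimality} One might hope to avoid these conditions by rerunning the rule on resampled data, or by some other use of its known form. We show that no estimator can (Theorem~\ref{thm:lower}). For rules of VC dimension $v$, the expansion of Khan and Ugander can be guaranteed if and only if
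\begin{equation}\label{eq:iff}
\min\{rv,\ nr^2\delta^2\}\to0.
\end{equation}
Their theorem corresponds to bounded $v$ and $r\to0$.

\subsection{Related work}

The closest work is \citet{ku}, which builds on \citet{crump} and \citet{yang}. For general data-adaptive estimands, \citet{hubbard} likewise use either sample splitting or a Donsker condition. \citet{fava} proves central limit theorems for nonregular cross-fitting, where the estimand still involves fold-specific fits. Allowing complexity to grow through a localized maximal inequality is a standard technique \citep[e.g.,][]{chiang}, and Theorem~\ref{thm:main}(a) is an instance of it. What is new about that bound is the proof of when it is optimal.

\citet{csa} avoid sample splitting for a fixed estimand under leave-one-out stability $o(n^{-1/2})$, which for ensembles means subsamples of size $o(n^{1/2})$. The same barrier arises for AIPW in our problem (Proposition~\ref{prop:fail}), and Theorem~\ref{thm:stable} passes it. We use their double-centering argument, and the stability of bagging proved by \citet{soloff}. In-sample evaluation of learned decisions has also been studied in more structured settings: linear optimization \citep{gupta}, stabilizing bandit algorithms \citep{jia}, and high-dimensional off-policy evaluation \citep{jain}. Changing the residual weights of a doubly-robust estimator while keeping its regression term is a known device for reducing variance \citep{su}. We use it to remove selection bias.

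Our lower bounds treat the regression estimates as given, following \citet{bkw}. Coding and masking constructions have been used for lower bounds in adaptive data analysis, against analysts who make many queries \citep{elder,nissim}. Ours uses secret sharing \citep{shamir} and concerns one set, chosen by a deterministic rule that the estimator knows.

\section{Model and notation}

We observe i.i.d.\ triples $W_i=(X_i,Z_i,Y_i)$, $i\le n$, with $Y_i=Y_i(Z_i)$ and binary $Z_i$. Their law $\P$ may change with $n$, as may the sets and rates below. Let $e(x)$ be the propensity score, let $\mu_w(x)$ and $\sigma_w^2(x)$ be the conditional mean and variance of $Y(w)$, and put $\tau=\mu_1-\mu_0$. Treatment is unconfounded and $\eta\le e\le1-\eta$ for a fixed $\eta>0$. The residual
\[
\phi(W)=\frac{Z\{Y-\mu_1(X)\}}{e(X)}-\frac{(1-Z)\{Y-\mu_0(X)\}}{1-e(X)}
\]
has conditional mean zero and conditional variance $k=\sigma_1^2/e+\sigma_0^2/(1-e)$ given $X$. We assume that $\phi^2$ is uniformly integrable over $n$; for fixed $\P$, finite outcome variances suffice. We write $\phi_i=\phi(W_i)$, $\P_n$ for the empirical measure, and $\|\cdot\|$ for the $L^2(\P)$ norm. Integrals against $\P$ hold fitted functions fixed. Random seeds of learners are also held fixed.

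The units are divided into a fixed number $K\ge2$ of folds $I_j$ with $|I_j|\sim n/K$. The estimates $\hat\mu_w^{(j)}$ and $\hat e^{(j)}\in[\eta,1-\eta]$ use only data outside $I_j$. Substituting them into $\phi$ gives $\hat\phi^{(j)}$, and $\hat\psi^{(j)}=\hat\mu_1^{(j)}-\hat\mu_0^{(j)}+\hat\phi^{(j)}$ is the cross-fitted AIPW score \citep{rrz,dml}. For $i\in I_j$, let $\hat\phi_i=\hat\phi^{(j)}(W_i)$ and $\hat\psi_i=\hat\psi^{(j)}(W_i)$.

A trimming rule maps the data to a set $\hat A$, and $S_i\in\{0,1\}$ indicates that unit $i$ is kept. To include cross-fitted rules, we allow a separate set $\hat A^{(j)}$ for the units in fold $j$, although our interest is in $\hat A^{(j)}=\hat A$. The estimand is that of \citet{ku},
\[
\tau_{\hat A}=\frac1{n_{\hat A}}\sum_{i=1}^nS_i\tau(X_i),\qquad n_{\hat A}=\sum_{i=1}^nS_i,
\]
with $\tau_{\hat A}=0$ if no unit is kept.

\section{Estimation methods}\label{sec:methods}

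Let $\hat m$ be any estimate of the function $\tau$. It may be fitted to the whole sample, and it need not equal $\hat\mu_1-\hat\mu_0$. Given weights $T_i\in[0,1]$, which we call anchors, define the \emph{anchored estimator}
\[
\tilde\tau_{\hat A}=\frac1{n_{\hat A}}\sum_{i=1}^n\bigl\{T_i\hat\psi_i+(S_i-T_i)\hat m(X_i)\bigr\}.
\]
Its error satisfies
\begin{equation}\label{eq:identity}
n_{\hat A}(\tilde\tau_{\hat A}-\tau_{\hat A})=\sum_{i=1}^nT_i\{\hat\psi_i-\tau(X_i)\}+\sum_{i=1}^n(S_i-T_i)\{\hat m(X_i)-\tau(X_i)\}.
\end{equation}
The first sum is well behaved if $T_i$ depends little on the responses, and the second is small if $T_i$ is close to $S_i$. We consider three choices.

\begin{description}
\item[No anchoring:] $T_i=S_i$ gives the AIPW estimator, which we denote by $\hat\tau_{\hat A}$.

\item[Refitted anchors:] compute a set $\check A^{(j)}$ from the data outside $I_j$, for instance by rerunning the rule, and put $T_i=\one\{X_i\in\check A^{(j)}\}$ for $i\in I_j$. The estimand still refers to $\hat A$.

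\item[Leave-one-out anchors:] these apply to a \emph{constant cut-off}, $S_i=\one\{\hat k(X_i)\le\gamma\}$, and to a \emph{fixed-fraction cut-off}, which keeps the $n_0$ units with smallest $\hat k(X_i)$. Here $0<n_0<n$ is nonrandom and ties are broken arbitrarily. Fix $h>0$ and let $H(u)=1/\{1+\exp(-u)\}$. For a function $f$, set $\Gamma(f)=\gamma$ in the first case. In the second, let $\Gamma(f)$ be the unique solution of $\sum_tH\{(\Gamma-f(X_t))/h\}=n_0$. Define
\begin{equation}\label{eq:loo}
u_i(f)=\frac{\Gamma(f)-f(X_i)}h,\qquad T_i=H\{u_i(\hat k^{-i})\},
\end{equation}
where $\hat k^{-i}$ is fitted without $(Z_i,Y_i)$. Only the anchors are smoothed; the estimand is not.
\end{description}

\section{Inference after trimming}

\subsection{Asymptotic linearity for general rules}

Our first assumption is the product-rate condition of \citet{ku}. Each theorem specifies the sets $D^{(j)}$ on which it is needed.

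\begin{assumption}\label{a:dml}
For all $j$ and $w$, $\|\hat\mu_w^{(j)}-\mu_w\|+\|\hat e^{(j)}-e\|=o_P(1)$ and
\[
\|(\hat\mu_w^{(j)}-\mu_w)\one_{D^{(j)}}\|\cdot\|(\hat e^{(j)}-e)\one_{D^{(j)}}\|=o_P(n^{-1/2}).
\]
\end{assumption}

The second says that the rule is undecided only on a small region.

\begin{assumption}\label{a:band}
There are nonrandom sets $\bar A$ and $G$, with $\liminf\P(\bar A)>0$ and $\P(G)\le r\to0$, such that $\hat A^{(j)}\triangle\bar A\subseteq G$ for all $j$ with probability tending to one.
\end{assumption}

Suppose that $\sup_x|\hat k(x)-\bar k(x)|+|\hat\gamma-\bar\gamma|\le\epsilon_n\to0$ with probability tending to one, and that $\bar k(X)$ has density at most $B$. Then we may take $\bar A=\{\bar k\le\bar\gamma\}$, $G=\{|\bar k-\bar\gamma|\le\epsilon_n\}$ and $r=2B\epsilon_n$. This is the setting of Khan and Ugander's Assumption 2.

\begin{assumption}\label{a:alt}
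One of the following holds.

(a) Each $\hat A^{(j)}$ lies in a pointwise measurable class $\mathcal C^{(j)}$ of VC dimension at most $v\ge1$, which may depend on the data outside $I_j$. Also, $\|(\hat\psi^{(j)}-\tau)\one_G\|^2=O_P(r)$.

(b) With probability tending to one, $\check A^{(j)}\triangle\bar A\subseteq G$ for all $j$. Also, $\P_n(|\hat m-\tau|\one_G)=O_P(r\delta)$.
\end{assumption}

The norm condition in (a) holds if the conditional variances and regression errors are bounded on $G$. Even without this, Lemma~\ref{lem:score} bounds the norm by $\|\phi\one_G\|+o_P(1)=o_P(1)$, so the condition holds for some $r\to0$. In (b), $\delta$ is the average error of $\hat m$ on $G$. That alternative places no restriction on how $\hat A$ uses the data within $G$.

We can now state the main result, which, like the later ones, is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
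Let Assumption~\ref{a:band} hold and put $L_n=\P_n(\phi\one_{\bar A})/\P(\bar A)$.

(a) Under Assumption~\ref{a:alt}(a), and Assumption~\ref{a:dml} with $D^{(j)}=\hat A^{(j)}$,
\[
\hat\tau_{\hat A}-\tau_{\hat A}=L_n+O_P\{(rv/n)^{1/2}\}+o_P(n^{-1/2}).
\]

(b) Under Assumption~\ref{a:alt}(b), and Assumption~\ref{a:dml} with $D^{(j)}=\check A^{(j)}$, refitted anchors give
\[
\tilde\tau_{\hat A}-\tau_{\hat A}=L_n+O_P(r\delta)+o_P(n^{-1/2}).
\]
\end{theorem}

For cross-fitted scores, part (a) contains Theorem 1 of \citet{ku}. A cross-fitted $\hat k$ has nested level sets, so $v=1$. If $\hat k-\hat\gamma$ lies in a fixed VC-subgraph class, which is how their second alternative is used in their proof, then $v$ is bounded.

Part (b) dispenses with both alternatives. For example, suppose that $\epsilon_n=o(n^{-1/4})$ for the full fit and the refits, and that $\max_i|\hat m(X_i)-\tau(X_i)|=O_P(n^{-1/4})$. Then the remainder is negligible for every learner $\hat k$. If $\tau$ can be estimated at the parametric rate, no rate for $\hat k$ is needed.

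\subsection{Asymptotic linearity for stable rules}

For $J\subset\{1,\dots,n\}$ with $|J|\le2$, let $\hat k^{-J}$ be a fit that does not use $(Z_l,Y_l)_{l\in J}$, with $\hat k^{-\emptyset}=\hat k$. It may use all the covariates. We call $\hat k$ \emph{$\beta$-stable} if, for $|J|\le1$ and every $t\le n$, the differences $d_l=\hat k^{-J}(X_t)-\hat k^{-(J\cup\{l\})}(X_t)$ satisfy
\[
\max_{l\notin J}|d_l|\le\beta,\qquad\sum_{l\notin J}d_l^2\le\beta.
\]
Suppose the propensity and the first two outcome moments are estimated by averaging arbitrary bounded learners over all subsamples, with each unit included independently with probability $p$. If $\hat e$ is clipped away from $0$ and $1$, then $\hat k=\hat\sigma_1^2/\hat e+\hat\sigma_0^2/(1-\hat e)$ is $O(p)$-stable by Lemma~\ref{lem:bag}. In this case $\hat k^{-i}$ is the out-of-bag fit.

\begin{assumption}\label{a:stable}
(i) The cut-off is constant or fixed-fraction, $n/n_{\hat A}=O_P(1)$, and $\hat k$ is $\beta$-stable. (ii) We have $h\to0$, $\beta/h\to0$ and $E\hat r=O(h)$, where $\hat r=n^{-1}\sum_i\exp\{-|u_i(\hat k)|\}$. (iii) The functions $\sigma_w^2$ and $|\hat\mu_w^{(j)}-\mu_w|$ are bounded by a constant, and $\max_i|\hat m(X_i)-\tau(X_i)|=O_P(\delta)$.
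\end{assumption}

The condition on the observable quantity $\hat r$ says that fitted values do not pile up at the cut-off. For a constant cut-off, it holds if the variables $\hat k^{-i}(X_i)$ have uniformly bounded densities. Moreover, $\int E\hat r\,d\gamma=2h$ for every learner, so $E\hat r\le Bh$ outside a set of cut-offs of Lebesgue measure at most $2/B$.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{a:stable} hold, and let Assumption~\ref{a:dml} hold on the whole covariate space. Use the anchors \eqref{eq:loo} and put $a_i=E(T_i\mid X_1,\dots,X_n)$. Then
\[
\tilde\tau_{\hat A}-\tau_{\hat A}=\frac{\sum_ia_i\phi_i}{\sum_ia_i}+O_P(h\delta)+o_P(n^{-1/2}).
\]
If Assumption~\ref{a:band} also holds, the leading term is $L_n+o_P(n^{-1/2})$.
\end{theorem}

Given the covariates, the leading term is a sum of independent centered variables, and no limit for $\hat k$ has been assumed. Whenever $\beta\to0$ and $\beta\delta=o(n^{-1/2})$, we can choose $h\to0$ with $\beta/h\to0$ and $h\delta=o(n^{-1/2})$. Both theorems then give normal confidence intervals.

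\begin{corollary}\label{cor:ci}
In Theorem~\ref{thm:main} or~\ref{thm:stable}, suppose that the rate in the $O_P$ term is $o(n^{-1/2})$ and that $k$ is bounded away from zero. Then, with the corresponding anchors,
\[
\frac{n_{\hat A}(\tilde\tau_{\hat A}-\tau_{\hat A})}{(\sum_iT_i^2\hat\phi_i^2)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{corollary}

\subsection{Lower bounds}

The remainders above are unavoidable even in a randomized experiment. Let $\bar A=[0,1/2]$ and $G=(1/2,1/2+r]$. Let $\mathcal P(r,\delta)$ consist of the laws with
\[
X\sim\mathrm{Unif}[0,1],\qquad e=1/2,\qquad|Y|\le2,\qquad\mu_0=0,\qquad|\mu_1|\le\delta\one_G.
\]
For $r\to0$ and $\delta\le1$, the estimates $\hat e=1/2$ and $\hat\mu_0=\hat\mu_1=\hat m=0$ satisfy every condition that we have placed on them.

\begin{theorem}\label{thm:lower}
Let $r\to0$, $nr\to\infty$ and $0<\delta\le1$. In each case below there is a deterministic trimming rule, always satisfying $\bar A\subseteq\hat A\subseteq\bar A\cup G$, for which
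\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\P\in\mathcal P(r,\delta)}\pr\bigl(|\hat\theta-\tau_{\hat A}|\ge\rho/100\bigr)\ge0.46.
\]
The infimum is over all estimators, which may be randomized and may depend on the rule.

(a) For any integers $v\to\infty$, the rule takes values in a nonrandom class of VC dimension $v$, and $\rho=\min\{(rv/n)^{1/2},r\delta\}$.

(b) The rule applies a constant cut-off to a $\beta$-stable $\hat k$ with $\beta=r$, it has $E\hat r\le6h$ for every $h\ge\beta$, and $\rho=\beta\delta$.
\end{theorem}

On $\mathcal P(r,\delta)$ the term $L_n$ is a known function of the data, so the same bounds hold for $\hat\theta-\tau_{\hat A}-L_n$. If \eqref{eq:iff} fails, then along a subsequence $v\to\infty$, $nr\to\infty$, and $n^{1/2}\rho$ stays away from zero. No estimator then has remainder $o_P(n^{-1/2})$ along every sequence of laws in the class. Together with Theorem~\ref{thm:main}, this proves that \eqref{eq:iff} is necessary and sufficient. In the same way, part (b) shows that the condition $\beta\delta=o(n^{-1/2})$ for stable rules cannot be weakened.

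These rules are built to be difficult. The AIPW estimator, however, already fails for an ordinary rule when the noise is skewed.

\begin{proposition}\label{prop:fail}
Let $X\sim\mathrm{Unif}[0,1]$, $e=1/2$ and $Y(1)=-Y(0)=(1+X)^{1/2}\varepsilon/2$. Here $\varepsilon$ is bounded and independent of $(X,Z)$, with mean $0$, variance $1$ and third moment $\kappa\ne0$. Use the true nuisance functions. Sort the units by $X$ into blocks of size $q$, where $q$ divides $n$ and $\log n\ll q\ll n^{1/2}$. Let $\hat k(x)$ be the mean of $\phi_i^2$ in the block of the unit nearest to $x$, and trim at $\gamma=3/2$. Then $\sup_x|\hat k(x)-k(x)|=o_P(1)$, but
\[
\hat\tau_{\hat A}-\tau_{\hat A}=-\{2\gamma^{3/2}\kappa+o_P(1)\}/q.
\]
Hence any interval around $\hat\tau_{\hat A}$ of width $O_P(n^{-1/2})$ has coverage tending to zero. Assumption~\ref{a:stable}(i)--(ii) holds with $\beta=O(1/q)$ and $h=(\log n)/q$.
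\end{proposition}

In this example, the anchored interval is valid for $q\gg n^{1/4}\log n$ and any $\hat m$ with $\delta=n^{-1/4}$.

\section{Interpretive issues}

Anchoring changes the estimator and leaves the sub-population alone, so an analyst can report one set $\hat A$ learned from all the data. The regression $\hat m$ matters only where $S_i\ne T_i$. If its error on those units is at most $d$, then by \eqref{eq:identity} it contributes at most $d\sum_i|S_i-T_i|/n_{\hat A}$. The multiplier of $d$ is observable and can be reported as a measure of sensitivity.

Our results concern $\tau_{\hat A}$, and do not give root-$n$ inference for the effect on the limiting set $\bar A$. The lower bounds are worst-case statements over rules and over laws that vary with $n$. A particular rule may behave better than they indicate.

\section{Conclusion}

Inference after trimming does not require a cross-fitted or low-complexity trimming rule. A product condition can take the place of those requirements, and the better of the AIPW and anchored estimators attains the minimax remainder. Two questions remain.

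\paragraph{Regular noise} The outcomes in Theorem~\ref{thm:lower} have discrete laws, with finely placed atoms. Assuming a smooth outcome density might permit smaller remainders.

\paragraph{Finite samples} Our analysis is asymptotic and we report no experiments. The practical choice of $h$, and of the number of subsamples used to approximate an ensemble, deserves study.

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2023)]{bkw} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Boucheron et~al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen and Chiang(2026)]{chiang} K. Chen and H. D. Chiang. Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333, 2026.
\bibitem[Chen et~al.(2022)]{csa} Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.
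\bibitem[Chernozhukov et~al.(2018)]{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.
\bibitem[Crump et~al.(2009)]{crump} R. K. Crump, V. J. Hotz, G. W. Imbens and O. A. Mitnik. Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96, 2009.
\bibitem[Elder(2016)]{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[Fava(2026)]{fava} B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944, 2026.
\bibitem[Gupta et~al.(2024)]{gupta} V. Gupta, M. Huang and P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. \emph{Operations Research}, 72, 2024.
\bibitem[Hubbard et~al.(2016)]{hubbard} A. E. Hubbard, S. Kherad-Pajouh and M. J. van der Laan. Statistical inference for data adaptive target parameters. \emph{International Journal of Biostatistics}, 12, 2016.
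\bibitem[Jain et~al.(2026)]{jain} S. Jain, G. Braun and M. Imaizumi. High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794, 2026.
\bibitem[Jia et~al.(2024)]{jia} Z. Jia, K. Imai and M. L. Li. Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031, 2024.
\bibitem[Khan and Ugander(2025)]{ku} S. Khan and J. Ugander. Doubly robust and heteroscedasticity-aware sample trimming for causal inference. \emph{Biometrika}, 2025. arXiv:2210.10171.
\bibitem[Nissim et~al.(2018)]{nissim} K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. The limits of post-selection generalization. arXiv:1806.06100, 2018.
\bibitem[Robins and Ritov(1997)]{rr} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
\bibitem[Robins et~al.(1994)]{rrz} J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 1994.
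\bibitem[Shamir(1979)]{shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22, 1979.
\bibitem[Soloff et~al.(2024)]{soloff} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem[Su et~al.(2020)]{su} Y. Su, M. Dimakopoulou, A. Krishnamurthy and M. Dud\'ik. Doubly robust off-policy evaluation with shrinkage. \emph{International Conference on Machine Learning}, 2020.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Yang and Ding(2018)]{yang} S. Yang and P. Ding. Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. \emph{Biometrika}, 105, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Throughout, $\mathbf X=(X_1,\dots,X_n)$.

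\subsection{Proof of Theorem~\ref{thm:main}}

We first record the usual properties of the score. Let $b^{(j)}(x)$ be the conditional mean of $\hat\psi^{(j)}(W)-\tau(X)$ given $X=x$, with the fitted functions held fixed.

\begin{lemma}\label{lem:score}
Under Assumption~\ref{a:dml}, $\|\hat\phi^{(j)}-\phi\|$ and $\|\hat\psi^{(j)}-\tau-\phi\|$ are $o_P(1)$, and $\P(|b^{(j)}|\one_{D^{(j)}})=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Omit $j$. We have $\eta|\hat\phi-\phi|\le\sum_w|\hat\mu_w-\mu_w|+|\phi|\,|\hat e-e|$. For every $M$,
\[
\|\phi(\hat e-e)\|\le M\|\hat e-e\|+\|\phi\one\{|\phi|>M\}\|.
\]
Consistency and uniform integrability give the first two claims. The third follows from the Cauchy--Schwarz inequality and the identity
\[
b=(\hat e-e)\Bigl(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Bigr).\qedhere
\]
\end{proof}

We also use a standard maximal inequality. If $\mathcal C$ is pointwise measurable with VC dimension at most $v\ge1$, and $g\in L^2(\P)$, then
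\begin{equation}\label{eq:max}
E\sup_{C\in\mathcal C}|(\P_N-\P)(g\one_C)|\le c\,(v/N)^{1/2}\|g\|
\end{equation}
for a universal constant $c$. This is Theorem 2.14.1 of \citet{vw} with envelope $|g|$. The entropy integral is $O(v^{1/2})$ by their Theorem 2.6.4, applied to the probability measures proportional to $g^2\,dQ$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event that the inclusions in the assumptions hold. Fix a fold, with empirical measure $\P^{(j)}$, and put $g=\hat\psi^{(j)}-\tau$. For any set $A$,
\begin{equation}\label{eq:split}
\begin{split}
\P^{(j)}(g\one_A)-\P^{(j)}(\phi\one_{\bar A})={}&(\P^{(j)}-\P)\{(g-\phi)\one_{\bar A}\}+\P(b^{(j)}\one_A)\\
&+(\P^{(j)}-\P)\{g(\one_A-\one_{\bar A})\}.
\end{split}
\end{equation}
Take $A=D^{(j)}$. The first term on the right is $o_P(n^{-1/2})$ by Lemma~\ref{lem:score} and Chebyshev's inequality conditional on the other folds. The second is $o_P(n^{-1/2})$ by the same lemma.

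In part (a), $g$ can be replaced by $g\one_G$ in the third term. Apply \eqref{eq:max} conditionally on the other folds, to the classes $\mathcal C^{(j)}$ and $\{\bar A\}$. This shows that the term is $O_P\{(rv/n)^{1/2}\}$.

In part (b), $A=\check A^{(j)}$ is fixed given the other folds. The third term is then centered, with conditional variance at most
\[
\|g\one_G\|^2/|I_j|\le(\|\phi\one_G\|+\|g-\phi\|)^2/|I_j|=o_P(1/n).
\]
Also $|S_i-T_i|\le\one_G(X_i)$, so the last sum in \eqref{eq:identity} is $O_P(nr\delta)$.

Multiply \eqref{eq:split} by $|I_j|$, sum over folds, and substitute into \eqref{eq:identity}. Since $|n_{\hat A}/n-\P_n(\bar A)|\le\P_n(G)=o_P(1)$, we have $n_{\hat A}/n=\P(\bar A)+o_P(1)$. As $\P_n(\phi\one_{\bar A})=O_P(n^{-1/2})$, dividing by $n_{\hat A}$ gives both expansions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

The first lemma verifies the ensemble example and is essentially due to \citet{soloff}. The second is a form of the double-centering argument in \citet{csa}.

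\begin{lemma}\label{lem:bag}
Let $f_{\mathcal B}(x)\in[0,1]$ be any fit to the units in $\mathcal B$. Let $\hat f^{-J}$ be its expectation when $\mathcal B$ includes each unit outside $J$ independently with probability $p\le1/2$. Any fixed Lipschitz function of a fixed number of such averages is $O(p)$-stable.
\end{lemma}

\begin{proof}
Fix the data, $J$ and $x$. For one average,
\[
d_l=p\{E(f_{\mathcal B}\mid l\in\mathcal B)-E(f_{\mathcal B}\mid l\notin\mathcal B)\}=\frac{E[f_{\mathcal B}(\one\{l\in\mathcal B\}-p)]}{1-p}.
\]
The first expression gives $|d_l|\le p$. The centered indicators are orthogonal with variance $p(1-p)$, so Bessel's inequality gives $\sum_ld_l^2\le p\var(f_{\mathcal B})/(1-p)\le p$. A Lipschitz map preserves both bounds up to a constant.
\end{proof}

\begin{lemma}\label{lem:center}
Let $V_1,\dots,V_N$ be independent, and let $\xi_i=\xi_i(V_i)$ be centered with variance at most $\sigma^2$. Let $U_i$ and $U_{il}$ be bounded functions of $V_1,\dots,V_N$, where $U_i$ does not depend on $V_i$, and $U_{il}$ depends on neither $V_i$ nor $V_l$. Then
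\[
E\Bigl(\sum_i\xi_iU_i\Bigr)^2\le\sigma^2\sum_i\Bigl\{EU_i^2+\sum_{l\ne i}E(U_i-U_{il})^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
The diagonal terms are at most $\sigma^2EU_i^2$. For $i\ne l$, the variable $\xi_i\xi_l$ is orthogonal to each of $U_{il}U_l$, $U_iU_{li}$ and $U_{il}U_{li}$, as we see by integrating out $V_l$ or $V_i$. Hence
\[
E(\xi_i\xi_lU_iU_l)=E\{\xi_i(U_i-U_{il})\,\xi_l(U_l-U_{li})\}\le\frac{\sigma^2}2\{E(U_i-U_{il})^2+E(U_l-U_{li})^2\},
\]
using that $\xi_i$ is independent of $U_i-U_{il}$. Sum over ordered pairs.
\end{proof}

The third lemma shows that the anchors are both close to the trimming decisions and insensitive to the responses. Write $u_i=u_i(\hat k)$ and $T_{il}=H\{u_i(\hat k^{-\{i,l\}})\}$.

\begin{lemma}\label{lem:anchor}
If $\hat k$ is $\beta$-stable and $4\beta\le h$, then
\[
\sum_i|S_i-T_i|\le5n\hat r,\qquad\sum_i\sum_{l\ne i}(T_i-T_{il})^2\le180\,n\hat r\beta/h^2.
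\]
\end{lemma}

\begin{proof}
Identify functions with their values at the sample points, and let $w_t(f)=\partial\Gamma/\partial f(X_t)$. For a constant cut-off, $w_t=0$. For a fixed-fraction cut-off, implicit differentiation gives $w_t(f)=H'\{u_t(f)\}/\sum_sH'\{u_s(f)\}$. In both cases $\Gamma$ is $1$-Lipschitz in the maximum norm.

Thus any $f$ within $2\beta$ of $\hat k$ has $|u_t(f)-u_t|\le4\beta/h\le1$ for all $t$. Because $|(\log H')'|\le1$ and $H'(u)\le\exp(-|u|)$, every such $f$ satisfies
\begin{equation}\label{eq:compare}
H'\{u_t(f)\}\le3\exp(-|u_t|),\qquad w_t(f)\le9w_t(\hat k).
\end{equation}

For the first claim, let $S_i^0=\one\{u_i\ge0\}$. Then $|T_i-H(u_i)|\le3\exp(-|u_i|)$ and $|H(u_i)-S_i^0|\le\exp(-|u_i|)$. For a constant cut-off, $S=S^0$. For a fixed-fraction cut-off, the sets selected by $S$ and $S^0$ are nested, so
\[
\sum_i|S_i-S_i^0|=\Bigl|n_0-\sum_iS_i^0\Bigr|=\Bigl|\sum_i\{H(u_i)-S_i^0\}\Bigr|\le n\hat r.
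\]
Adding the three bounds proves the claim.

For the second, fix $i$ and put $\Delta_l=\hat k^{-i}-\hat k^{-\{i,l\}}$. By the mean value theorem, some $f$ on the segment between these two fits satisfies
\[
T_i-T_{il}=h^{-1}H'\{u_i(f)\}\Bigl\{\sum_tw_t(f)\Delta_l(X_t)-\Delta_l(X_i)\Bigr\}.
\]
Jensen's inequality and \eqref{eq:compare} give
\[
(T_i-T_{il})^2\le18h^{-2}\exp(-|u_i|)\Bigl\{9\sum_tw_t(\hat k)\Delta_l(X_t)^2+\Delta_l(X_i)^2\Bigr\}.
\]
The weights no longer depend on $l$. By stability, the expression in braces therefore sums over $l$ to at most $10\beta$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $Q=\sum_i\sum_{l\ne i}E(T_i-T_{il})^2$. By Lemma~\ref{lem:anchor}, $Q=O(n\beta/h)=o(n)$. The Efron--Stein inequality states that a function $F$ of independent variables has $\var(F)\le\sum_lE(F-F_l)^2$ whenever $F_l$ omits the $l$th variable \citep[Theorem 3.1]{blm}. Applying it given $\mathbf X$ yields
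\begin{equation}\label{eq:es}
\sum_iE(T_i-a_i)^2\le Q=o(n).
\end{equation}

For $i\in I_j$, put $b_i=b^{(j)}(X_i)$ and $\xi_i=\hat\psi_i-\tau(X_i)-b_i$. Then
\[
\sum_{i\in I_j}\bigl[T_i\{\hat\psi_i-\tau(X_i)\}-a_i\phi_i\bigr]=\sum_{i\in I_j}T_ib_i+\sum_{i\in I_j}a_i(\xi_i-\phi_i)+\sum_{i\in I_j}(T_i-a_i)\xi_i.
\]
We show that each sum on the right is $o_P(n^{1/2})$. The first is bounded by $\sum_{i\in I_j}|b_i|$, so Lemma~\ref{lem:score} and the conditional Markov inequality apply.

Let $\mathcal F_j$ be generated by $\mathbf X$ and the data outside $I_j$. The terms of the second sum are independent and centered given $\mathcal F_j$. Its second moment given the other folds is therefore at most $|I_j|\,\|\hat\psi^{(j)}-\tau-\phi\|^2=o_P(n)$.

For the third, apply Lemma~\ref{lem:center} given $\mathcal F_j$, with $V_i=(Z_i,Y_i)$, $U_i=T_i-a_i$ and $U_{il}=T_{il}-a_i$. Assumption~\ref{a:stable}(iii) bounds the conditional variances by a constant $\sigma^2$. By \eqref{eq:es}, the unconditional second moment is at most $2\sigma^2Q=o(n)$.

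The last sum in \eqref{eq:identity} is $O_P(nh\delta)$ by Lemma~\ref{lem:anchor}. That lemma and \eqref{eq:es} also give $\sum_i|S_i-a_i|=o_P(n)$, so $\sum_ia_i/n_{\hat A}\to1$ in probability. Since $\sum_ia_i\phi_i=O_P(n^{1/2})$, the expansion follows.

Under Assumption~\ref{a:band}, we also have $\sum_i|a_i-\one_{\bar A}(X_i)|=o_P(n)$. Given $\mathbf X$, the sum $\sum_i\{a_i-\one_{\bar A}(X_i)\}\phi_i$ is then centered with variance $o_P(n)$, which proves the last statement.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ci}}

In the setting of Theorem~\ref{thm:main}, put $a_i=\one_{\bar A}(X_i)$. In every case the numerator is $\sum_ia_i\phi_i+o_P(n^{1/2})$, and $\sum_i|T_i-a_i|=o_P(n)$. Let $s_n^2=\sum_ia_i^2k(X_i)$. Since $s_n^2\ge(\inf k)(\sum_ia_i)^2/n$, we have $n/s_n^2=O_P(1)$. Uniform integrability of $\phi^2$ now gives Lindeberg's condition given $\mathbf X$, in probability. Hence $\sum_ia_i\phi_i/s_n\to N(0,1)$ in distribution.

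It remains to treat the denominator. Lemma~\ref{lem:score} gives $\sum_i(\hat\phi_i-\phi_i)^2=o_P(n)$. Truncating $\phi$ at a large constant and using uniform integrability gives $\sum_i(T_i-a_i)^2\phi_i^2=o_P(n)$. The same truncation, with Chebyshev's inequality given $\mathbf X$, gives $\sum_ia_i^2\phi_i^2=s_n^2+o_P(n)$. Thus $\sum_iT_i^2\hat\phi_i^2/s_n^2\to1$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For part (a), we arrange that the data reveal two sign patterns for $\tau$, the true one and a decoy, without revealing which is which. The rule keeps a region on which they have opposite signs.

\begin{proof}[Proof of part (a)]
\emph{Step 1: a base model.} Divide $G$ into $v$ equal intervals $G_1,\dots,G_v$. Let $c(x)$ be the index of the interval containing $x$, with $c(x)=0$ outside $G$. Put
\[
\theta=\tfrac1{10}\min\{\delta,(v/(nr))^{1/2}\},
\]
so that $r\theta=\rho/10$. Given $s\in\{-1,1\}^v$, and with $s_0=0$, draw $X$ uniformly and $Z$ by a fair coin. Then draw $U\in\{-1,1\}$ with $E(U\mid X,Z)=\theta Zs_{c(X)}$.

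Call $\ell=(\lceil n^3X\rceil,c(X),Z,U)$ the \emph{label} of a unit. There are finitely many labels. For each set $\Lambda$ of exactly $n$ labels, define a distribution on sign vectors by
\[
\Pi_\Lambda(s)\propto\prod_{(\cdot,c,z,u)\in\Lambda}(1+\theta zus_c).
\]
Under a uniform prior, this is the posterior of $s$ given a base sample with label set $\Lambda$.

\emph{Step 2: a prior on $\mathcal P(r,\delta)$.} Draw $s$ uniformly. Then do the following independently for every $\Lambda$.
\begin{enumerate}
\item Draw a decoy $s'_\Lambda\sim\Pi_\Lambda$, independently of $s$.
\item By a fair coin, let the message $M_\Lambda$ be $(s,s'_\Lambda)$ or $(s'_\Lambda,s)$.
\item Draw shares $(R_{\Lambda,\ell})_{\ell\in\Lambda}$ in $\{-1,1\}^{2v}$, uniformly subject to their coordinatewise product being $M_\Lambda$.
\end{enumerate}
Any proper subset of these $n$ shares consists of independent uniform vectors, whatever the message.

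For each label $\ell$, encode the finite list $(R_{\Lambda,\ell})_{\Lambda\ni\ell}$ as a number $t_\ell\in(0,1/2)$, using a fixed injective map. The parameter is $\omega=(s,(t_\ell)_\ell)$. Under $\P_\omega$, draw $(X,Z,U)$ from the base model and observe $Y=U+\varepsilon t_\ell$, where $\ell$ is the unit's label and $\varepsilon$ is an independent fair sign. For fixed $\omega$ the units are i.i.d. The added term is conditionally centered, so $\mu_0=0$ and $\tau(x)=\theta s_{c(x)}$. Thus $\P_\omega\in\mathcal P(r,\delta)$.

\emph{Step 3: the rule.} An observation determines $U=\operatorname{sign}(Y)$, and hence its label $\ell$, the number $t_\ell=|Y-U|$, and all shares held by $\ell$. Let $\mathcal E$ be the event that the integers $\lceil n^3X_i\rceil$ are distinct, so that $\pr(\mathcal E)\ge1-1/n$. On $\mathcal E$, the observed labels form a set $\Lambda$ of size $n$. The rule multiplies the shares of $\Lambda$ to recover $M_\Lambda=(s^1,s^2)$, and returns
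\[
\hat A=\bar A\cup\bigcup_{c\in C}G_c,\qquad C=\{c:s^1_c=1,\ s^2_c=-1\}.
\]
On any other input, it returns $\bar A$. Sets of this form constitute a class of VC dimension $v$.

\emph{Step 4: the coin is hidden.} Consider the joint law of the prior and the data, on $\mathcal E$. Condition on $\mathcal D=(X_i,Z_i,U_i,\varepsilon_i)_{i\le n}$, with label set $\Lambda$. Then $s$ and $s'_\Lambda$ are independent with the same law $\Pi_\Lambda$. Consequently $M_\Lambda\sim\Pi_\Lambda\otimes\Pi_\Lambda$, independently of its coin.

The observed data are a function of $\mathcal D$ and the shares $R_{\Lambda',\ell}$ with $\ell\in\Lambda\cap\Lambda'$. For $\Lambda'\ne\Lambda$, these are a proper subset of the shares of $\Lambda'$. All such shares are therefore jointly independent of $s$, the decoys, the coins and the shares of $\Lambda$. The shares of $\Lambda$ depend on its coin only through $M_\Lambda$. Hence that coin is still fair given the observed data.

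Let $N_c$ be the number of units in $G_c$, and put $N=\sum_{c\in C}N_c$. The estimand is $\theta N/n_{\hat A}$ if $s=s^1$, and $-\theta N/n_{\hat A}$ if $s=s^2$. Every estimator therefore satisfies
\begin{equation}\label{eq:coin}
\pr(|\hat\theta-\tau_{\hat A}|\ge\theta N/n\mid\text{data})\ge1/2\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 5: the size of $N$.} Let $\nu_c$ be the mean of $s_c$ under $\Pi_\Lambda$. The posterior factorizes over intervals, and the base data in different intervals are independent given $\mathbf X$. So, given $\mathbf X$ and on $\mathcal E$, the events $\{c\in C\}$ are independent, with probabilities $\{1-E(\nu_c^2\mid\mathbf X)\}/4$.

Let $p_\pm$ be the conditional mass functions of the pairs $(Z_i,U_i)$ in $G_c$ when $s_c=\pm1$. Their Hellinger affinity per unit is $\{1+(1-\theta^2)^{1/2}\}/2\ge1-\theta^2$. Thus
\[
E(\nu_c^2\mid\mathbf X)=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(p_+^{1/2}-p_-^{1/2})^2\le2\{1-(1-\theta^2)^{N_c}\}\le2\theta^2N_c.
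\]
It follows that, on $\mathcal E$,
\[
E(N\mid\mathbf X)\ge\frac14\sum_cN_c-\frac{\theta^2}2\sum_cN_c^2,\qquad\var(N\mid\mathbf X)\le\frac14\sum_cN_c^2.
\]

Now $\sum_cN_c=\{1+o_P(1)\}nr$ and $E\sum_cN_c^2\le nr+(nr)^2/v=o\{(nr)^2\}$. Our choice of $\theta$ gives $\theta^2E\sum_cN_c^2\le nr/50$, so $\theta^2\sum_cN_c^2\le nr/4$ with probability at least $0.92$. On that event, the conditional mean of $N$ is at least $\{1/8-o_P(1)\}nr$. Chebyshev's inequality yields $\pr(\mathcal E,\ N\ge nr/10)\ge0.92-o(1)$.

By \eqref{eq:coin}, the error is at least $r\theta/10=\rho/100$ with prior-averaged probability at least $0.46-o(1)$. The supremum over $\mathcal P(r,\delta)$ is no smaller than this average.
\end{proof}

Part (b) uses cells too small to be observed twice, in the manner of \citet{rr}.

\begin{proof}[Proof of part (b)]
Divide $G$ into $n^3$ equal cells. Call unit $i$ a witness if $X_i\in G$, $Z_i=1$ and $Y_i=\delta/2$. Set
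\[
\hat k(x)=x-r\one\{x\text{ lies in a cell containing a witness}\},\qquad\gamma=1/2,
\]
and let $\hat k^{-J}$ ignore the witnesses in $J$. At a given $x$, at most one deletion changes the fit, and it does so by $r$. Hence $\hat k$ is $r$-stable. For $h\ge r$, we have $E\hat r\le3E\exp(-|X-1/2|/h)\le6h$.

Let $Y$ be a fair sign, except for treated units in $G$. For those units, let $Y$ be a fair sign with probability $1/2$, and let $Y=\zeta\delta/2$ otherwise. Under $\P_0$, $\zeta$ is a new fair sign for each unit. Under $\P_s$, for $s\in\{-1,1\}^{n^3}$, it equals $s_c$ in cell $c$. All these laws belong to $\mathcal P(r,\delta)$. Given that no two units share a cell, the data have the same law under $\P_0^n$ as under the uniform mixture of the $\P_s^n$. The total variation distance between the two is thus at most $1/n$.

Under $\P_0$, $\tau_{\hat A}=0$. Under $\P_s$, every retained cell has $s_c=1$ and $\tau=\delta/4$. Hence $\tau_{\hat A}\ge\delta N/(4n)$, where $N$ now counts the witnesses. Under $\P_0$ we have $N\sim\mathrm{Binomial}(n,r/8)$, so $N\ge nr/10$ with probability tending to one, under the mixture as well. Under the mixture, then, $\tau_{\hat A}\ge r\delta/40$ with probability tending to one.

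Let $F=\{|\hat\theta|<r\delta/100\}$. The error is at least $r\delta/100$ on $F^c$ under $\P_0$, and on $F\cap\{N\ge nr/10\}$ under the mixture. These two probabilities sum to at least $1-o(1)$, so one of them is at least $1/2-o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

Here $\tau=0$, $k(x)=1+x$ and $\hat\psi_i=\phi_i=k(X_i)^{1/2}\varepsilon_i$. The block widths and the gaps between units tend to zero uniformly, in probability. Hoeffding's inequality and a union bound over blocks then give uniform consistency of $\hat k$. In particular, $n_{\hat A}/n\to1/2$ in probability.

Given $\mathbf X$, the blocks are independent, so $\var(\sum_iS_i\phi_i\mid\mathbf X)\le\sum_ik(X_i)\le2n$. The conditional mean is a sum over blocks. To compute it, we may therefore use one common noise vector $(\varepsilon_1,\dots,\varepsilon_q)$ in all blocks. Let $\bar\varepsilon$ be its mean and $V$ its mean square.

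Since $k$ is increasing, this common noise gives $S_i=\one\{k(X_i)V\le\gamma\}$ outside at most one block. The within-block oscillations of $k^{1/2}$ sum to at most one, so replacing every noise coordinate by $\bar\varepsilon$ in the retained sum costs $O(q)$. Consequently,
\[
E\Bigl(\sum_iS_i\phi_i\Bigm|\mathbf X\Bigr)=nE\{\bar\varepsilon\,\Psi_n(V)\mid\mathbf X\}+O(q),\qquad\Psi_n(t)=\P_n(k^{1/2}\one\{kt\le\gamma\}).
\]
Let $\Psi$ be the population version of $\Psi_n$. By \eqref{eq:max}, $\sup_t|\Psi_n(t)-\Psi(t)|=O_P(n^{-1/2})$. The function $\Psi$ is bounded and equals $\int_1^{\gamma/t}u^{1/2}\,du$ near $t=1$. Hence $\Psi(t)=\Psi(1)-\gamma^{3/2}(t-1)+O\{(t-1)^2\}$ for all $t\ge0$. Moreover,
\[
E\bar\varepsilon=0,\qquad E\{\bar\varepsilon(V-1)\}=\kappa/q,\qquad E\{|\bar\varepsilon|(V-1)^2\}=O(q^{-3/2}).
\]
Both $q$ and $n^{1/2}$ are $o(n/q)$, so $\sum_iS_i\phi_i=-\{\gamma^{3/2}\kappa+o_P(1)\}n/q$. Dividing by $n_{\hat A}$ gives the stated error.

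Finally, define $\hat k^{-J}$ by replacing $\phi_l^2$ with zero for $l\in J$. At each point, at most $q$ deletions have an effect, each of size $O(1/q)$. Thus $\hat k$ is $O(1/q)$-stable. For all $t\ge0$ and $u>0$ we have $\pr(|k(X)t-\gamma|\le u)\le4u$, as we see by treating $t\ge1/2$ and $t<1/2$ separately. The common-noise argument at the cut-offs $\gamma\pm u$ then gives
\[
E\,\P_n\one\{|\hat k-\gamma|\le u\}\le4u+2q/n.
\]
Integrating against $h^{-1}\exp(-u/h)\,du$ yields $E\hat r\le4h+2q/n=O(h)$. \qed

\end{document}
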